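# On hypothesis classes and ε-nets in PAC$_k$-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC$_k$-learning under product measures on countable sets. For every $k\ge 2$ we construct a learnable class of VC$_k$-dimension at most 2 on which every learner with a hypothesis class of finite VC$_k$-dimension has worst-case expected error at least $1/2$, at every sample size. Hence it lies in no properly learnable class. We also prove an ε-net theorem for random slices. It shows that a new parameter, the rectangle dimension, is finite exactly when all consistent learners succeed, and exactly when the subclasses are properly learnable with a common sample complexity.

## 1 Introduction and Preliminaries

Finite VC-dimension gives more than the existence of a learner. A random sample is an ε-net [11], so any member of the class that fits the sample is a good hypothesis [2]. This paper determines what remains of that principle in higher arity.

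VC$_k$-dimension [4] is the combinatorial form of Shelah's $k$-dependence. Kobayashi, Kuriyama and Takeuchi [13] proposed PAC$_k$-learning as its statistical counterpart. In this model the learner sees whole slices of the target through the sample points. Takeuchi [16] found that slices can reveal too much and restricted them to the support of the measure. He then asked whether the VC$_2$-dimension bounds the sample complexity [16, Problem 11]. His learner is *proper*: it must return a member of the class.

Chernikov and Towsner [5] proved a packing lemma for finite VC$_k$-dimension. It approximates every member of the class by a bounded Boolean combination of a few fixed members, the centers, and of sets of lower arity. Proper learnability was asserted on this basis in version 2 of [6]. Malliaris [14] pointed out that the centers depend on the measure, which the learner does not know.

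One might hope to estimate the centers from the sample, or to enlarge the class while keeping its dimension finite. Section 2 shows that both are impossible in general. For each $k\ge2$ there is a learnable class of VC$_k$-dimension at most 2 on which **no hypothesis class of finite VC$_k$-dimension beats a coin toss in the worst case** (Theorem 8). This is much stronger than the failure of proper learning, which in simple examples disappears once the class is enlarged.

Section 3 identifies the parameter for which Takeuchi's problem has a positive answer. We prove a higher-arity ε-net theorem (Theorem 12) and use it to characterize the classes on which every consistent learner succeeds (Theorem 13). The resulting sample complexity is polynomial in $1/\epsilon$ for fixed arity and dimension. All results concern product measures on finite or countable sets, as in [16].

Improper learners are known to be necessary in multiclass learning [8] and in robust learning [15]. The closest analogue of Theorem 8 that we know is due to Alon, Hanneke, Holzman and Moran [1]. It concerns *partial* concepts and rests on biclique partitions of graphs. Our concepts are total, and our construction uses additive secret sharing. For consistent learners, the closest earlier result is uniform convergence under bounded VC-dimension along axis-parallel lines, due to Coregliano and Malliaris [7]; see also [12]. That condition is strictly stronger than ours.

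Throughout, $X=X_0\times\dots\times X_{k-1}$ with each $X_i$ finite or countable, and all measures are probability measures. We identify sets with their indicator functions and write $[m]=\{1,\dots,m\}$.

**Definition 1.** Let $\mathcal C\subset 2^X$.

1. A *box* is a set $K=\prod_i K_i$ with $K_i\subset X_i$. It has *height* $m$ if every $|K_i|=m$.
2. $VC_k(\mathcal C)$ is the supremum of the heights of finite boxes $K$ with $\mathcal C|K=2^K$.
3. $\pi_{\mathcal C}(m)$ is the maximum size of $\mathcal C|K$ over boxes with every $|K_i|\le m$.

**Fact 2** ([4, Proposition 3.9]). If $VC_k(\mathcal C)<\infty$, then $\log\pi_{\mathcal C}(m)=o(m^k)$.

The converse is immediate from the definition.

**Definition 3.** Let $\mu$ be a product measure on $X$ and $\bar x=(x^1,\dots,x^n)\in X^n$.

1. $D(\bar x)=\{y\in X\mid y_i=x^j_i\text{ for some }i,j\}$ and $D_\mu(\bar x)=D(\bar x)\cap\operatorname{supp}\mu$.
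2. A *learning function* for $\mathcal C$ with *hypothesis class* $\mathcal H\subset 2^X$ is a map $F$ from the data $(\bar x,f|D_\mu(\bar x))$, where $f\in\mathcal C$, to $\mathcal H$. It is *proper* if $\mathcal H=\mathcal C$. It is *consistent* if it is proper and its output always agrees with $f$ on $D_\mu(\bar x)$.
3. $F$ *learns* $\mathcal C$ with sample complexity $N_{\epsilon,\delta}$ if its output $h$ satisfies $\operatorname{Prob}_{\bar x\sim\mu^n}(\mu(h\Delta f)>\epsilon)<\delta$ for all $\epsilon,\delta>0$, all $f\in\mathcal C$, all product measures $\mu$ and all $n\ge N_{\epsilon,\delta}$.
4. $e_n(F)=\sup_{f,\mu}\mathbb E\,\mu(h\Delta f)$ is the worst-case expected error on samples of size $n$.

Thus $F$ learns $\mathcal C$ if and only if $e_n(F)\to0$. For $k=2$, proper learnability is Definition 10 of [16], except that we hand $\bar x$ to the learner explicitly. This only strengthens our lower bounds on learnability, and a consistent learner can be defined without using $\bar x$.

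The first part of the next lemma is the known necessity of finite dimension [16]. The second lets us hide the support from the learner.

**Lemma 4.** Let $F$ be a learning function for $\mathcal C$.

1. If $e_n(F)<1/2$ for some $n$, then $VC_k(\mathcal C)<\infty$.
2. Let $f\in\mathcal C$, and let $\lambda$ be a product measure concentrated on a box $W$. Draw $\bar x\sim\lambda^n$ and $y\sim\lambda$ independently, and put $h=F(\bar x,f|(D(\bar x)\cap W))$. Then $\operatorname{Prob}(h(y)\neq f(y))\le e_n(F)$.

*Proof.* (1) Take the uniform measure on a shattered box of height $m>n$, and a target whose trace on it is uniformly random. The unseen labels are independent of the data, so $e_n(F)\ge\frac12(1-n/m)^k$. This bounds $m$.

(2) Choose $\nu_i$ with support $W_i$ and put $\mu_i=(1-\eta)\lambda_i+\eta\nu_i$. Then $\operatorname{supp}\mu=W$ and $\mu^{n+1}\ge(1-\eta)^{k(n+1)}\lambda^{n+1}$. Let $\eta\to0$. □

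## 2 The counter example

Fix $k\ge2$. A concept will display an arbitrary array $G$ along certain slices. The content of each slice is split into shares, so that one point carries no information about it while two points determine it.

**Definition 5.** For $m\ge2$ let $Q_m$ be the group of functions $[m]^{k-1}\to\mathbb F_2$. For $G:[m]^k\to\mathbb F_2$, let $G_{i,t}\in Q_m$ be obtained by setting the $i$-th coordinate to $t$.

1. $V_m$ is the set of tuples $v=(t,(a_s,b_s)_{s\in[m]\setminus\{t\}})$ with $t\in[m]$ and $a_s,b_s\in Q_m$. We call $t=t(v)$ the *type* of $v$, and $a_s(v),b_s(v)$ its *shares*. Put $X_i=\bigsqcup_{m\ge2}V_m$ for every $i<k$.
2. A *configuration of level $m$* consists of $G:[m]^k\to\mathbb F_2$ and points $v_{i,t}\in V_m$ of type $t$, for $i<k$ and $t\in[m]$, such that
$$a_s(v_{i,t})+b_t(v_{i,s})=G_{i,t}\qquad\text{for all } i<k \text{ and } s\ne t. \tag{1}$$
3. Write $A_i=\{v_{i,t}\mid t\in[m]\}$. The *concept* of the configuration is
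$$f(x)=\begin{cases}G(t(x_0),\dots,t(x_{k-1}))&\text{if }x\in V_m^k\text{ and }x_i\in A_i\text{ for some }i,\\0&\text{otherwise.}\end{cases}$$
4. $\mathcal C_{\rm shares}$ is the class of all these concepts, of all levels.

Although $G$ is arbitrary, the class has few traces on any fixed box.

**Proposition 6.** $VC_k(\mathcal C_{\rm shares})\le2$, and $\log_2\pi_{\mathcal C_{\rm shares}}(r)\le 2kr^{k-1}$ for all $r$.

*Proof.* Let $K$ be a finite box and $f$ a concept, and put $I_i=K_i\cap A_i$. Then $f$ vanishes on $\prod_i(K_i\setminus I_i)$. If $v\neq w$ lie in $I_i$, then by (1) the restriction of $f$ to the slice $x_i=v$ is determined by $i,v,w$ alone.

Suppose every $|K_i|\le r$. The trace $f|K$ is determined by the sets $I_i$ together with its values on one slice for each $i$ with $|I_i|=1$. So there are at most $2^{kr+kr^{k-1}}\le2^{2kr^{k-1}}$ traces.

Now let $K$ have height 3. If every $|I_i|\le1$, then $f$ vanishes on one of the $3^k$ sub-boxes of height 2. Otherwise $f$ takes prescribed values on one of the $3k$ pairs of parallel slices. The proportion of subsets of $K$ that are traces is therefore at most
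$$3^k\,2^{-2^k}+3k\,2^{-2\cdot3^{k-1}}.$$
This equals $21/32$ for $k=2$ and decreases with $k$. So $K$ is not shattered. □

To see that the class is learnable, we run the one-inclusion predictor of Haussler, Littlestone and Warmuth [10] on a grid. We claim no novelty for this step.

**Lemma 7.** Every class $\mathcal C$ has a learning function $F$ with hypothesis class $2^X$ such that
$$e_n(F)\le \frac{2\log_2\pi_{\mathcal C}(n+1)}{(n+1)^k}.$$

*Proof.* Let $\Gamma=[n+1]^k$. For nonempty $U\subset2^\Gamma$, join two members of $U$ if they differ at exactly one cell. By [10], this graph has an orientation with all out-degrees at most $VC(U)\le\log_2|U|$. Fix one for each $U$. Put $o_U(u,c)=1$ if an edge in direction $c$ leaves $u$, and $o_U(u,c)=0$ otherwise.

Let $w_U(u,c)$ be the average of $o_{\sigma U}(\sigma u,\sigma c)$ over $\sigma\in \operatorname{Sym}(n+1)^k$. These weights are invariant under that group, and $\sum_c w_U(u,c)\le\log_2|U|$. Moreover $w_U(u,c)+w_U(u',c)=1$ whenever $u,u'\in U$ differ exactly at $c$.

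Given the data, choose $g\in\mathcal C$ agreeing with them. To predict at $y$, put $x^{n+1}=y$ and map $c\in\Gamma$ to $(x_i^{c_i})_{i<k}$. Let $U$ be the pullback of $\mathcal C$, and let $c^*=(n+1,\dots,n+1)$. Among the members of $U$ that agree with the pullback of $g$ off $c^*$, take the one of least weight at $c^*$ and predict its value there. In a tie, predict 0.

If $y\in\operatorname{supp}\mu$, every cell other than $c^*$ is mapped into $D_\mu(\bar x)$. So the pullback $u$ of the target is a candidate, and an error forces $w_U(u,c^*)\ge1/2$. Since $\mu$ is a product measure, $\mathbb E\,w_U(u,c)$ does not depend on $c$. Markov's inequality gives the bound. □

We come to the main result of this section.

**Theorem 8.** Let $k\ge2$.

1. $\mathcal C_{\rm shares}$ has a learning function $F$ with $e_n(F)\le4k/(n+1)$ for all $n$.
2. If $VC_k(\mathcal H)<\infty$, then every learning function $F$ for $\mathcal C_{\rm shares}$ with hypothesis class $\mathcal H$ has $e_n(F)\ge1/2$ for all $n$.

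*Proof.* Part 1 follows from Proposition 6 and Lemma 7. For part 2, we show that for every $m>n$,
$$e_n(F)\ \ge\ \frac12\Bigl(1-\frac nm\Bigr)^k-\sqrt{\frac{\ln\pi_{\mathcal H}(m)}{2m^k}}. \tag{2}$$
By Fact 2, the right side tends to $1/2$ as $m\to\infty$.

Choose a configuration of level $m$ at random as follows. First choose $G$ uniformly. Then, independently for each $i<k$ and each ordered pair $t\ne s$, choose
$$P(i,t,s)=\bigl(a_s(v_{i,t}),\,b_t(v_{i,s})\bigr)$$
uniformly among the pairs with sum $G_{i,t}$. Every share belongs to exactly one such pair. We shall use the following property.

$(*)$ If we select some of the pairs and one member of each, then the selected members are jointly uniform, and independent of $G$ and the unselected pairs.

Let $f$ be the concept of this configuration, and let $\lambda$ be the uniform measure on $\prod_i A_i$. Draw $\bar x$ and $y$ from $\lambda$, and put $h=F(\bar x,f|D(\bar x))$. Applying Lemma 4(2) with $W=X$ and averaging over configurations gives
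$$e_n(F)\ge\operatorname{Prob}(h(y)\ne f(y)).$$

The types occurring in $\bar x$ are independent of the configuration, and we condition on them from now on. Let $S_i\subset[m]$ be the set of types sampled on axis $i$. Put $T_i=[m]\setminus S_i$ and $T=\prod_iT_i$. The data, and hence $h$, are functions of
$$Z=\bigl(G,\ (v_{i,s})_{i<k,\,s\in S_i}\bigr).$$
For $\mathbf t\in T$ write $v_{\mathbf t}=(v_{i,t_i})_{i<k}$. Since $f(v_{\mathbf t})=G(\mathbf t)$,
$$\operatorname{Prob}(h(y)\ne f(y))\ \ge\ m^{-k}\sum_{\mathbf t\in T}\operatorname{Prob}\bigl(h(v_{\mathbf t})\ne G(\mathbf t)\bigr). \tag{3}$$

We now replace the test points by decoys. For $t\in T_i$, obtain $w_{i,t}\in V_m$ from $v_{i,t}$ by replacing the shares $a_s,b_s$ with $s\in T_i\setminus\{t\}$ by fresh, independent, uniform elements of $Q_m$. The shares with $s\in S_i$ are kept. Write $w_{\mathbf t}=(w_{i,t_i})_{i<k}$.

**Claim A.** For each $\mathbf t\in T$, the pairs $(Z,w_{\mathbf t})$ and $(Z,v_{\mathbf t})$ have the same distribution.

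The replaced shares of $v_{\mathbf t}$ are one member each of the pairs $P(i,t_i,s)$ and $P(i,s,t_i)$, for $s\in T_i\setminus\{t_i\}$. The other members of these pairs are shares of the $v_{i,s}$, which are listed neither in $Z$ nor in $v_{\mathbf t}$. By $(*)$, the replaced shares were already jointly uniform and independent of the rest of $(Z,v_{\mathbf t})$. (End of Proof of Claim A)

**Claim B.** The whole family $(w_{i,t})_{i<k,\,t\in T_i}$ is independent of $G$.

Its kept shares are one member each of the distinct pairs $P(i,t,s)$ and $P(i,s,t)$ with $t\in T_i$ and $s\in S_i$. Its other shares are fresh. So $(*)$ applies. (End of Proof of Claim B)

Condition on all the decoys. They span a box with sides of size at most $m$. Hence the vector $(h(w_{\mathbf t}))_{\mathbf t\in T}$ lies in a set $U\subset\mathbb F_2^T$ of size at most $\pi_{\mathcal H}(m)$ which depends only on the decoys.

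By Claim B, $G|T$ is still uniform. So for fixed $u\in U$, the sum $\sum_{\mathbf t\in T}(-1)^{u(\mathbf t)+G(\mathbf t)}$ consists of $|T|$ independent uniform signs. The maximal inequality for subgaussian variables gives
$$\mathbb E\max_{u\in U}\sum_{\mathbf t\in T}(-1)^{u(\mathbf t)+G(\mathbf t)}\le\sqrt{2|T|\ln\pi_{\mathcal H}(m)}.$$
Each sum equals $|T|$ minus twice the number of disagreements. Therefore
$$\sum_{\mathbf t\in T}\operatorname{Prob}\bigl(h(w_{\mathbf t})\ne G(\mathbf t)\bigr)\ \ge\ \frac{|T|}2-\sqrt{\frac{|T|\ln\pi_{\mathcal H}(m)}2}.$$
By Claim A, the left side equals the sum in (3). Since $(m-n)^k\le|T|\le m^k$, we obtain (2). □

**Corollary 9.** Let $k\ge2$.

1. No class $\mathcal C'\subset 2^X$ containing $\mathcal C_{\rm shares}$ is properly learnable.
2. Fix $N$ and $n$. Let $F$ be a learning function for $\mathcal C_{\rm shares}$. Suppose each of its outputs on samples of size $n$ is a Boolean combination of $N$ members of $\mathcal C_{\rm shares}$ and $N$ arbitrary sets depending on fewer than $k$ coordinates. Then $e_n(F)\ge1/2$.

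*Proof.* (1) Such a class would have finite VC$_k$-dimension by Lemma 4(1). Its learner would contradict Theorem 8.

(2) By Proposition 6, the class $\mathcal H$ of all these combinations satisfies $\log\pi_{\mathcal H}(m)=O_{k,N}(m^{k-1})$. Apply (2). □

So although the packing lemma provides centers for each measure, no sample of bounded size suffices to find them.

**Remark 10.** The lower bound in Theorem 8 uses only measures with support $X$. It therefore also holds for the original definition in [13], where the learner sees $f|D(\bar x)$. The hard distribution does not depend on $F$, so the bound holds for randomized learners too.

## 3 The ε-net theorem

We now ask when fitting the data is enough.

**Definition 11.**

1. A family $\mathcal E\subset2^X$ *splits* a finite box $K$ if every nonempty box $J\subset K$ equals $E\cap K$ for some $E\in\mathcal E$.
2. The *rectangle dimension* $R_k(\mathcal C)$ is the supremum of the heights of boxes split by $\mathcal C\Delta f=\{g\Delta f\mid g\in\mathcal C\}$ for some $f\in\mathcal C$.

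For $k=1$ this is the VC-dimension. In general $VC_k(\mathcal C)\le R_k(\mathcal C)$, and $R_k(\mathcal C)$ is at most the supremum of the VC-dimensions of $\mathcal C$ on axis-parallel lines.

For $k\ge2$ both gaps can be infinite. On $\omega^k$, the class of all boxes has $VC_k=1$ and $R_k=\infty$. The class of all sets $A\times\omega^{k-1}$ has $R_k=1$ and shatters an infinite line.

**Theorem 12.** For all $k,d\ge1$ there is a constant $c$ with the following property. Suppose $\mathcal E\subset2^X$ splits no box of height $d$. Let $\mu$ be a product measure, let $0<\epsilon,\delta\le1/2$, and let
$$n\ \ge\ c\,\epsilon^{-d^{k-1}}\ln\frac1{\epsilon\delta}. \tag{4}$$
Then, with probability greater than $1-\delta$, the set $D_\mu(\bar x)$ meets every $E\in\mathcal E$ with $\mu(E)>\epsilon$.

The proof begins with double sampling, as in [11]. The usual union bound over traces is not available afterwards. There are only $kn$ random swaps, while the logarithm of the number of traces can grow faster than $n$. We instead construct a split box directly.

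*Proof.* Suppose the conclusion fails with probability at least $\delta$. Put $\rho=\epsilon/2$ and $r=kd$.

Draw a second sample $\bar y\sim\mu^n$. Its *grid* consists of the points $(y_i^{j_i})_{i<k}$, indexed by $(j_i)\in[n]^k$. Each grid point has distribution $\mu$. So if $\mu(E)>\epsilon$, then with probability at least $\rho$ the set $E$ contains at least a proportion $\rho$ of the indexed grid. Hence the following event has probability at least $\delta\rho$:

$(\dagger)$ Some $E\in\mathcal E$ misses $D_\mu(\bar x)$ and contains at least a proportion $\rho$ of the grid of $\bar y$.

Let $\Omega=\{0,\dots,k-1\}\times[n]$. We say that $v=(i,j)\in\Omega$ lies on axis $i$. Given points $u_v^0,u_v^1\in\operatorname{supp}\mu_i$ for each such $v$, every $\sigma\in2^\Omega$ defines two samples by
$$y_i^j=u_v^{\sigma(v)},\qquad x_i^j=u_v^{1-\sigma(v)}.$$
Since $\mu$ is a product measure, exchanging $x_i^j$ and $y_i^j$ preserves the distribution of $(\bar x,\bar y)$. We can therefore fix the points $u_v^0,u_v^1$ so that the set $\Sigma$ of those $\sigma$ satisfying $(\dagger)$ has density at least $\delta\rho$ in $2^\Omega$. Choose a witness $E_\sigma$ for each $\sigma\in\Sigma$.

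A *pattern* is a partial function $\tau$ from $\Omega$ to $\{0,1\}$ whose domain has at most $r$ elements. Define
$$B(\tau)=\prod_{i<k}\{u_v^{\tau(v)}\mid v\in\operatorname{dom}\tau\text{ lies on axis }i\},$$
$$\Sigma_\tau=\{\sigma\in\Sigma\mid\tau\subset\sigma\text{ and }B(\tau)\subset E_\sigma\}.$$
There are at most $L=(2kn+1)^r$ patterns. Put $\gamma=\delta\rho/(2L)$. The sets $\Sigma_\tau$ of density less than $\gamma$ do not cover $\Sigma$. Fix $\sigma\in\Sigma$ outside all of them.

Call $J\subset\Omega$ *full* if $|J|\le r$ and $B(\sigma|J)\subset E_\sigma$. Subsets of full sets are full. If $J$ is full, then $\sigma\in\Sigma_{\sigma|J}$, so $\Sigma_{\sigma|J}$ has density at least $\gamma$. Put $\ell=r2^r\ln(1/\gamma)$.

**Claim C.** For each full $J$ there is a set $T(J)\subset\Omega$ with $|T(J)|\le\ell$ such that every pattern whose domain misses $T(J)$ extends to a member of $\Sigma_{\sigma|J}$.

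Take a maximal family of patterns which have pairwise disjoint domains and have no such extension. Say it has $q$ members. A uniform element of $2^\Omega$ extends each of them with probability at least $2^{-r}$, independently. Thus $\gamma\le(1-2^{-r})^q$, and $q\le2^r\ln(1/\gamma)$. Let $T(J)$ be the union of their domains. (End of Proof of Claim C)

**Claim D.** If $c$ is large enough, there is a full set $\Lambda$ with exactly $d$ elements on each axis such that $T(J)\cap\Lambda\subset J$ for every $J\subset\Lambda$.

We count as in Erdős's box theorem [9]. Let $H\subset[n]^k$ be the set of indices of the grid points lying in $E_\sigma$. Its density is at least $\rho$.

Call an array $(j_{i,a})_{i<k,\,a\in[d]}\in[n]^r$ *complete* if all its transversals $(j_{i,a_i})_{i<k}$ lie in $H$. Let $\beta n^r$ be the number of complete arrays. Jensen's inequality, applied once on each axis, gives $\beta\ge\rho^{d^k}$.

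Fix a position $(i,a)$. For a random choice of the entries on the axes other than $i$, let $\xi$ be the proportion of $j\in[n]$ which extend all their transversals to members of $H$. Then $\beta=\mathbb E\,\xi^d$. Consider the arrays with position $(i,a)$ deleted whose remaining transversals all lie in $H$. Their number is
$$n^{r-1}\,\mathbb E\,\xi^{d-1}\le\beta^{1-1/d}n^{r-1}.$$

Regard each entry $j_{i,a}$ as the element $(i,j_{i,a})$ of $\Omega$. In a complete array, every set of entries is full. Call a complete array *bad at $(i,a)$* if its entry there lies in $J\cup T(J)$ for some set $J$ of entries at other positions. Once the other positions are filled, at most $2^r(r+\ell)$ values are bad. So at most
$$r2^r(r+\ell)\,\beta^{1-1/d}n^{r-1}$$
complete arrays are bad at some position.

Since $\beta^{1/d}\ge\rho^{d^{k-1}}$, this is less than $\beta n^r$ provided that
$$n\rho^{d^{k-1}}>r2^r(r+\ell).$$
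We have $\ell=O_{k,d}(\ln(n/\epsilon\delta))$, so this inequality follows from (4) for large $c$. Let $\Lambda$ be the set of entries of a complete array that is nowhere bad. (End of Proof of Claim D)

We show that $K=B(\sigma|\Lambda)$ is split. Let $J\subset\Lambda$ meet every axis. By Claims C and D, the pattern $v\mapsto1-\sigma(v)$ on $\Lambda\setminus J$ extends to some $\sigma'\in\Sigma_{\sigma|J}$. By definition, $B(\sigma|J)\subset E_{\sigma'}$.

Now let $v\in\Lambda\setminus J$ lie on axis $i$. Then $u_v^{\sigma(v)}=u_v^{1-\sigma'(v)}$ is a coordinate of the sample $\bar x$ defined by $\sigma'$. Since $K\subset\operatorname{supp}\mu$, no point of $K$ with this $i$-th coordinate belongs to $E_{\sigma'}$.

These two facts show that distinct elements $v,v'\in\Lambda$ on one axis give distinct points, by taking $J=\Lambda\setminus\{v\}$. So $K$ has height $d$. They also show that $E_{\sigma'}\cap K=B(\sigma|J)$. Hence $\mathcal E$ splits $K$, a contradiction. □

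**Theorem 13.** For $k\ge1$ and $\mathcal C\subset2^X$, the following are equivalent.

1. $R_k(\mathcal C)<\infty$.
2. Every consistent learning function learns $\mathcal C$.
3. All subclasses of $\mathcal C$ are properly learnable with a common sample complexity.
4. All finite subclasses of $\mathcal C$ are properly learnable with a common sample complexity.

If $R_k(\mathcal C)<d$, then every $n$ satisfying (4) is a sufficient sample size for every consistent learning function.

*Proof.* Suppose $R_k(\mathcal C)<d$. If $g$ is consistent with the target $f$, then $g\Delta f$ misses $D_\mu(\bar x)$. Theorem 12 applied to $\mathcal C\Delta f$ gives condition 2 and the last assertion. Since $R_k$ does not increase on passing to a subclass, it also gives condition 3, which implies condition 4.

Now suppose $R_k(\mathcal C)=\infty$. We refute conditions 2 and 4. Write $S_i=\{x_i^1,\dots,x_i^n\}$.

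For each $n$ choose $f\in\mathcal C$ and a box $K$ of height $2n$ split by $\mathcal C\Delta f$. On the data $(\bar x,f|(D(\bar x)\cap K))$ with $\bar x\in K^n$, return some $g\in\mathcal C$ with
$$(g\Delta f)\cap K=\prod_i(K_i\setminus S_i).$$
On all other data return any consistent concept. This learning function is consistent. Its error under the uniform measure on $K$ is at least $2^{-k}$, for every $n$. So condition 2 fails.

For condition 4 we adapt the argument of Daniely and Shalev-Shwartz [8]. Given $n$, put $m=2n$, and choose $f\in\mathcal C$ and a box $K$ of height $2m$ split by $\mathcal C\Delta f$. For each sub-box $I$ of height $m$, choose $g_I\in\mathcal C$ with $(g_I\Delta f)\cap K=I$. Let $F$ be any proper learning function for the finite class of all the $g_I$.

Take the target $g_I$ with $I$ uniformly random. Apply Lemma 4(2) with $W=K$ and with $\lambda$ uniform on $\prod_i(K_i\setminus I_i)$. The observed labels are those of $f$, so $F$ returns some $g_{I'}$ where $I'$ depends only on $\bar x$. It errs at the test point $y$ exactly when $y\in I'$.

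Given $\bar x$, the sets $K_i\setminus I_i$ are independent, and each is uniform among the $m$-element subsets of $K_i$ containing $S_i$. So the $y_i$ are conditionally independent, and $y_i$ equals any given point of $K_i\setminus S_i$ with probability
$$\frac1m\cdot\frac{m-|S_i|}{2m-|S_i|}\ \ge\ \frac1{4m}.$$
Since $|I'_i\setminus S_i|\ge m/2$, we get $e_n(F)\ge8^{-k}$. As $n$ was arbitrary, condition 4 fails. □

Thus Problem 11 of [16] becomes true when $VC_2$ is replaced by $R_2$, and this replacement is the weakest possible. If an integer parameter does not increase on subclasses and bounds the proper sample complexity, then the last argument bounds $R_k$ by a function of that parameter.

The class of all boxes shows how the two sections differ. For $k\ge2$ its finite subclasses have no common proper sample complexity, by Theorem 13. Yet the whole class is properly learned by returning the smallest box containing the observed positive points. By Corollary 9, no such enlargement exists for $\mathcal C_{\rm shares}$.

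**Remark 14.** For $k=2$ and $d\in\{2,3\}$, the exponent in (4) is optimal even for improper learners. For infinitely many $N$ there is a set $Q\subset[N]^2$ of density $\alpha=\Omega(N^{-1/d})$ containing no box of height $d$ [3]. The class of all subsets of $Q$ has $R_2<d$.

Take the uniform measure, a uniformly random target and $n\le N/2$. Each point of $Q$ is unseen with probability at least $1/4$, so the expected error inside $Q$ is at least $\alpha/8$. That error is at most $\alpha$, so it exceeds $\epsilon=\alpha/16$ with probability at least $1/16$. Hence $N_{\epsilon,1/16}=\Omega(\epsilon^{-d})$ for these classes.

Finally we return to model theory. For a structure $M$ and a formula $\varphi(x_0,\dots,x_{k-1};z)$ in tuples of variables, let $\mathcal C_\varphi$ be the class of sets defined by its instances. Recall that $M$ is $k$-dependent if every $\mathcal C_\varphi$ has finite VC$_k$-dimension.

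**Corollary 15.** Let $M$ be a countably infinite structure and $k\ge2$.

1. Consistent learning functions learn every $\mathcal C_\varphi$ if and only if $M$ is NIP.
2. If $M$ is $k$-dependent, then each $\mathcal C_\varphi$ is learned by a function whose outputs on samples of any fixed size lie in a definable class, and hence in a class of finite VC$_k$-dimension.

*Proof.* (1) If $M$ is NIP, then $R_k(\mathcal C_\varphi)\le VC(\mathcal C_\varphi)<\infty$. If $\psi(x;z)$ has the independence property, then the class defined by $\bigwedge_{i<k}\psi(x_i;z_i)$ has infinite rectangle dimension. Apply Theorem 13.

(2) The function in Lemma 7 learns $\mathcal C_\varphi$ by Fact 2. For fixed $n$, its prediction at $y$ depends only on which traces occur on the grid of $(\bar x,y)$ and on the values of $g$ there. This is a first-order condition on $y$, $\bar x$ and a parameter for $g$. □

By Theorem 8, the assumption on the whole structure in part 2 cannot be weakened to $k$-dependence of the single formula $\varphi$. We do not know the answers to the following questions.

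**Problem 16.** Does Theorem 8(2) hold for some class of VC$_2$-dimension 1? In Corollary 15(2), can one hypothesis class of finite VC$_k$-dimension serve for all sample sizes?

## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, FOCS 2021.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989), 929–965.

[3] W. G. Brown, On graphs that do not contain a Thomsen graph, Canad. Math. Bull. 9 (1966), 281–285.

[4] A. Chernikov, D. Palacin and K. Takeuchi, On n-dependence, Notre Dame J. Formal Logic 60 (2019), 195–214.

[5] A. Chernikov and H. Towsner, Hypergraph regularity and higher arity VC-dimension, arXiv:2010.00726.

[6] A. Chernikov and H. Towsner, Higher-arity PAC learning, VC dimension and packing lemma, arXiv:2510.02420v2.

[7] L. N. Coregliano and M. Malliaris, High-arity PAC learning via exchangeability, arXiv:2402.14294.

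[8] A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, COLT 2014.

[9] P. Erdős, On extremal problems of graphs and generalized graphs, Israel J. Math. 2 (1964), 183–190.

[10] D. Haussler, N. Littlestone and M. K. Warmuth, Predicting {0,1}-functions on randomly drawn points, Inform. and Comput. 115 (1994), 248–292.

[11] D. Haussler and E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987), 127–151.

[12] R. Holzman, S. Moran and A. Shlimovich, Uniform laws of large numbers in product spaces, arXiv:2603.24493.

[13] M. Kobayashi, T. Kuriyama and K. Takeuchi, Higher dimensional PAC$_n$-learning, Congressus Numerantium 223 (2015), 227–236.

[14] M. Malliaris, Remarks on a recent preprint of Chernikov and Towsner, arXiv:2510.19665.

[15] O. Montasser, S. Hanneke and N. Srebro, VC classes are adversarially robustly learnable, but only improperly, COLT 2019.

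[16] K. Takeuchi, On VC$_2$-dimension and learnability, note, University of Tsukuba.
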